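# Two Delay Lines Show that Learning to Control can be Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsiamis, Ziemann, Morari, Matni and Pappas proved that learning to control a linear system can be exponentially hard in its controllability index. Their result consists of two minimax lower bounds, one for the sample complexity of stabilization and one for the regret of online LQR. We give elementary proofs of both at full strength. Each proof compares two systems that have isotropic noise and differ only in the input matrix. For stabilization, the two systems are mirror images of each other. For regret, their Riccati matrices are diagonal, so completing a square and applying Pinsker's inequality replace the general regret lower bound on which the original proof depends. Both bounds improve in the process, and the regret bound holds at finite horizons.

## 1 Introduction

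Consider a learner who interacts with an unknown system

$$S:\qquad x_{t+1}=Ax_t+Bu_t+Hw_t,\qquad x_0=0, \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t$, and independent standard Gaussian disturbances $w_t$. Suppose that the inputs need $\kappa$ steps to reach the whole state space, through couplings of strength at least $\mu\in(0,1)$. Call this class $\mathscr C^\mu_{n,\kappa}$; Sections 2 and 3 give the definitions. The hardness result of Tsiamis et al. [1] has two parts.

**Sample Complexity of Stabilization** [1, Theorem 1]. To stabilize every system in the class with failure probability at most $\delta<1/2$, using $N$ samples and input power $\sigma_u^2$, a learner needs

$$N\sigma_u^2\ge \frac12\Big(\frac1\mu\Big)^{2\kappa-2}\Big(\frac{1-\mu}{\mu}\Big)^2\log\frac1{3\delta}. \tag{2}$$

**Regret of Online LQR** [1, Theorem 3]. If $\kappa\le n-1$ and $0<\alpha<1/4$, every policy $\pi$ satisfies

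$$\liminf_{T\to\infty}\ \sup_{S\in\mathscr C^\mu_{n,\kappa}(T^{-\alpha})}\mathbb E_{S,\pi}\frac{R_T(S)}{\sqrt T}\ge\frac{2^{(\kappa-1)/2}}{4\sqrt n}. \tag{3}$$

The proof of (3) in [1] invokes a general theorem of Ziemann and Sandberg [2], which is built on Fisher information and the van Trees inequality. It also uses a formula for the derivative of the optimal gain [3] and an estimate of a closed-loop covariance. *Can the hard systems be chosen so that these tools become unnecessary?* We show that they can.

**Stabilization by Reflection.** We reflect the input matrix along an eigenvector of $A$. The reflection keeps the system in the class, rules out a common stabilizing gain, and changes the parameters by at most $2\mu^\kappa$. This replaces the determinant expansion, the chain rule for singular noise, and the state-moment lemma of [1]. The final testing step is unchanged. The original proof of (2) is fairly short, so this is the smaller of the two simplifications.

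**Regret from Two Systems.** We use a delay line whose optimal input is zero. The energy of that input determines what the learner can discover, and the regret charges an exponentially large price for it. The proof needs no prior, Fisher information, Riccati perturbation theory, or covariance estimate.

We do not revisit the complementary upper bounds of [1].

### 1.1 Related Work

**Learning Feedback Laws.** From [1] we take the attenuating chain, the use of the characteristic polynomial's sign at $1$, and the reduction to testing. Zeng et al. [4] obtained exponential lower bounds under full-rank noise by perturbing only $B$, an idea that we also use. Their argument goes through Ackermann's formula and requires an eigenvalue larger than $1$, so it does not yield (2) for non-explosive systems. The reflection allows us to perturb $B$ within that class while preserving the coupling strengths exactly.

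**Online LQR.** Cassel, Cohen and Koren [5] proved a $\sqrt T$ lower bound by comparing scalar systems whose optimal gains are close to zero. Our testing argument follows this idea. General lower bounds, based on perturbations that the optimal controller cannot detect, appear in [2, 3] and more recently in [6]. Our example is closest to the stable chain in [1, Appendix E.4], where the input of a separate subsystem leaks into the second state of an amplifying chain. We remove the chain's diagonal and let its own input leak instead, which makes even the perturbed Riccati matrix diagonal. Diagonal Riccati matrices were used for a different regret lower bound in [7].

### 1.2 Notation

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $x_{t,j}=e_j'x_t$. We write $D$ for KL divergence. Logarithms are natural.

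## 2 Problem Statement

We work in the setting of [1]. Fix $M\ge1$.

**Assumption 1.** The matrices $B,H$ have full column rank, $\|A\|,\|B\|,\|H\|\le M$, and $\rho(A)\le1$.

A policy $\pi$ chooses $u_t$ as a measurable function of the record $z_t=(\mathrm{AUX},x_1,\dots,x_t)$, where $\mathrm{AUX}$ is an independent random seed. Past inputs are themselves functions of this record. The policy may depend on the horizon.

### 2.1 Stabilization

After $N$ steps, the learner returns a gain $\hat K_N$ computed from $z_N$. It succeeds if $\rho(A+B\hat K_N)<1$. For this problem only, the inputs have a budget.

**Assumption 2.** For all $t$, $\mathbb E_{S,\pi}\|u_t\|^2\le\sigma_u^2$.

### 2.2 Online LQR

The penalties are $Q=I$ and $R=I$, as in the proof of (3) in [1]. For a stabilizable pair $(A,B)$, the algebraic Riccati equation

$$x'Px=\min_u\big\{\|x\|^2+\|u\|^2+(Ax+Bu)'P(Ax+Bu)\big\}\quad\text{for all }x \tag{4}$$

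has a unique positive definite solution [8]. With terminal penalty $Q_T=P$, the regret is

$$R_T(S)=\sum_{t=0}^{T-1}\big(\|x_t\|^2+\|u_t\|^2\big)+x_T'Px_T-TJ^*(S),$$

where $J^*(S)$ is the optimal long-run average expected cost.

## 3 Classes of Robustly Coupled Systems

Let $\mathcal R_j$ be the range of $[B\ \ AB\ \cdots\ A^{j-1}B]$, with $\mathcal R_0=\{0\}$. The *controllability index* $\kappa$ is the first $j$ for which $\mathcal R_j=\mathbb R^n$. Let the columns of $V_j$ be an orthonormal basis of $\mathcal R_j\cap\mathcal R_{j-1}^\perp$. The basis $[V_1\ \cdots\ V_\kappa]$ puts the system in staircase form.

**Definition 1** (Robust coupling [1]). The pair $(A,B)$ is *$\mu$-robustly coupled* if all singular values of the blocks $V_1'B$ and $V_{j+1}'AV_j$, $1\le j<\kappa$, are at least $\mu$.

The class $\mathscr C^\mu_{n,\kappa}$ consists of the $\mu$-robustly coupled systems of dimension $n$ and index $\kappa$ that satisfy Assumption 1. Its dilation $\mathscr C^\mu_{n,\kappa}(\epsilon)$ allows perturbations of $[A\ \ B]$ of norm at most $\epsilon$. An orthogonal change of coordinates $(A,B)\mapsto(UAU',UB)$ preserves the index and the coupling, since it replaces $V_j$ by $UV_j$.

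Both of our examples are *delay lines*:

$$Ae_j=g\,e_{j+1}\ \ (j<\kappa),\qquad Ae_j=0\ \ (j>\kappa),\qquad B=b\,[e_1\ \ e_{\kappa+1}\ \cdots\ e_n], \tag{5}$$

where $g,b\ge\mu$ and the column $Ae_\kappa$ is arbitrary. Here we can take $V_1=B/b$ and $V_j=e_j$ for $2\le j\le\kappa$. The coupling blocks have singular values $b$ or $g$. Thus every delay line has index $\kappa$ and is $\mu$-robustly coupled.

## 4 Difficulty of Stabilization

**Theorem 1** (Stabilization Lower Bound). *Let $1\le\kappa\le n$, $0<\mu<1$, $M\ge1$ and $0\le\delta<1/2$. Suppose that a learner satisfies Assumption 2 and*

$$\sup_{S\in\mathscr C^\mu_{n,\kappa}}\mathbb P_{S,\pi}\big(\rho(A+B\hat K_N)\ge1\big)\le\delta.$$

*Then*

$$N\sigma_u^2\ge\frac{1}{2\mu^{2\kappa}}\log\frac1{3\delta}.$$

*The conclusion holds even if the class is restricted to $H=I$.*

The right side of (2) is $(1-\mu)^2$ times this bound, and both are trivial for $\delta\ge1/3$. Hence (2) follows. The last assertion answers the question about full-rank noise in [1, Remark 1] within the non-explosive class.

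To construct the hard pair, take the delay line (5) with $g=b=\mu$. Choose its free column so that

$$A\ell=\ell,\qquad\text{where}\quad \ell=(\mu^{\kappa-1},\dots,\mu,1,0,\dots,0)'. \tag{6}$$

This is possible because $\ell_\kappa=1$. The two systems are

$$S=(A,B,I),\qquad \tilde S=(A,UB,I),\qquad U=I-2\,\frac{\ell\ell'}{\|\ell\|^2}. \tag{7}$$

In both, $\ell'x_t$ turns out to be an integrator that is decoupled from the rest of the state. The first input drives it with coefficient $\mu^\kappa$ in $S$ and $-\mu^\kappa$ in $\tilde S$. The learner must determine this sign. The proof is in Appendix B.

## 5 Difficulty of Online LQR

**Theorem 2** (Regret Lower Bound). *Let $1\le\kappa\le n-1$, $0<\mu<1$, $M\ge1$ and $T\ge200$. Put $\epsilon_T=4\sqrt M\,T^{-1/4}$. Every policy satisfies*

$$\sup_{S\in\mathscr C^\mu_{n,\kappa}(\epsilon_T)}\mathbb E_{S,\pi}R_T(S)\ge\frac{M^{2\kappa-1}}{4\sqrt2}\big(\sqrt T-6\big).$$

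Since $n\ge2$ and $\epsilon_T\le T^{-\alpha}$ for large $T$, this gives (3) whenever $M\ge2^{1/4}$, and for every $M\ge1$ when $\kappa=1$. The statement in [1] leaves $M$ unspecified, but its integrator example has norm between $\sqrt2$ and $2$ for $\kappa\ge2$. We therefore need no larger class. At $M=2$, the exponential rate improves from $2^{\kappa/2}$ to $4^\kappa$.

Take the delay line (5) with $g=M$, $b=1$ and $Ae_\kappa=Me_{\kappa+1}$. Let its first input leak into the second state:

$$S_\theta=(A,B_\theta,I),\qquad B_\theta=[e_1+\theta e_2\ \ \ e_{\kappa+1}\ \cdots\ e_n],\qquad\theta\ge0. \tag{8}$$

The matrix $A$ is nilpotent and has norm $M$. Hence $S_0\in\mathscr C^\mu_{n,\kappa}$ and $S_\theta\in\mathscr C^\mu_{n,\kappa}(\theta)$. Write $v_t$ for the first coordinate of $u_t$, and $\mathbb E_\theta$ for $\mathbb E_{S_\theta,\pi}$.

### 5.1 Outline of the Lower Bound Proof

The first lemma identifies the optimal $v_t$ and the price of deviating from it. Define

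$$q_{\kappa+1}=\tfrac12,\qquad q_j=1+M^2q_{j+1}\ \ (2\le j\le\kappa),\qquad q=q_2,\qquad r_0=2+qM^2. \tag{9}$$

In particular, $q\ge M^{2\kappa-2}/2$. This inequality is the source of the exponential growth.

**Lemma 1** (Price of the First Input). *For each $0\le\theta\le M$ there is an $r\in[r_0,\ r_0+q\theta^2]$ such that, with $k=qM\theta/r$, every policy satisfies*

$$\mathbb E_\theta R_T(S_\theta)\ge r\sum_{t=0}^{T-1}\mathbb E_\theta(v_t+kx_{t,1})^2.$$

The learner should thus play $v_t=0$ on $S_0$ and $v_t=-kx_{t,1}$ on $S_\theta$. The second lemma shows that it cannot do both, because only $v_t$ reveals which system it faces.

**Lemma 2** (Two-System Tradeoff). *Fix a policy, $\theta>0$ and $k\in\mathbb R$. Let*

$$L_0=\sum_{t=0}^{T-1}\mathbb E_0v_t^2,\qquad L_\theta=\sum_{t=0}^{T-1}\mathbb E_\theta(v_t+kx_{t,1})^2.$$

*Then $\max\{L_0,L_\theta\}\ge\min\{\theta^{-2},\ k^2(T-1)/8\}$.*

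Theorem 2 follows by choosing $\theta$ to balance the two terms. Appendix C contains the proofs.

## 6 Conclusion

One family of systems accounts for both kinds of hardness. An attenuating delay line hides the sign with which the input acts on an integrator. An amplifying delay line makes the only informative input exponentially expensive. In each case the difficulty persists when the learner knows $A$, the noise is isotropic, and there are only two candidates for $B$. Like [1], we leave open the difficulty of stabilizing non-explosive systems with $\mu\ge1$.

## A Information Theoretic Preliminaries

We use two textbook inequalities [9] for laws $\mathbb P,\tilde{\mathbb P}$ with densities $f,\tilde f$ and divergence $D=D(\mathbb P\|\tilde{\mathbb P})$.

- **Pinsker.** $\int\min(f,\tilde f)\ge1-\sqrt{D/2}$.
- **Binary data processing.** If $0<\delta<1/2$ and an event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\ge1-\delta$ and $\tilde{\mathbb P}(\mathcal E)\le\delta$, then $D\ge(1-2\delta)\log\frac{1-\delta}{\delta}$.

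Fix a policy, and let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$. Under $(A,B,I)$, the record $z_t$ has density

$$f=\prod_{s=0}^{t-1}\varphi_n(x_{s+1}-Ax_s-Bu_s) \tag{10}$$

with respect to the law of $\mathrm{AUX}$ times Lebesgue measure. Let $\tilde f$ be its density under $(A,\tilde B,I)$, and put $d_s=(B-\tilde B)u_s$. Along a trajectory of the first system,

$$\log(f/\tilde f)=\sum_{s<t}\big(w_s'd_s+\tfrac12\|d_s\|^2\big).$$

The disturbance $w_s$ is centered and independent of $d_s$. Therefore

$$D=\frac12\sum_{s=0}^{t-1}\mathbb E\|(B-\tilde B)u_s\|^2 \tag{11}$$

whenever the right side is finite. The expectation is under the first system.

## B Lower Bound for Stabilization

We prove Theorem 1 using the pair (7). It suffices to treat $\delta>0$, since the case $\delta=0$ follows by letting $\delta\downarrow0$.

**Step a) Both systems belong to the class.** By (5) and (6), the identity $\ell'Ax=\ell'x$ holds for $x=\ell$ and for $x=e_j$, $j\ne\kappa$. These vectors form a basis, so $\ell'A=\ell'$. Together with $A\ell=\ell$, this gives

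$$UA=AU,\qquad U(I-A)=I-A. \tag{12}$$

Thus $(A,UB)=(UAU',UB)$. By Section 3, both systems have index $\kappa$ and are $\mu$-robustly coupled.

For Assumption 1, only $\|A\|\le1$ needs checking. The free column is

$$Ae_\kappa=\ell_1e_1+(1-\mu^2)\sum_{j=2}^\kappa\ell_je_j,$$

so $A$ is entrywise nonnegative and vanishes outside its leading $\kappa\times\kappa$ block. For $i\le\kappa$, Cauchy–Schwarz and $A\ell=\ell$ give $(Ax)_i^2\le\ell_i\sum_{j\le\kappa}A_{ij}x_j^2/\ell_j$. Summing over $i$ and using $\ell'A=\ell'$ yields $\|Ax\|\le\|x\|$. This is the classical Schur test.

**Step b) No gain stabilizes both systems.** If a real matrix $F$ has $\rho(F)<1$, the monic polynomial $\det(zI-F)$ has no root in $[1,\infty)$, so $\det(I-F)>0$. However, (12) and $\det U=-1$ show that, for every $K$,

$$\det(I-A-UBK)=\det\big(U(I-A-BK)\big)=-\det(I-A-BK).$$

**Step c) The systems are hard to distinguish.** Since $\ell'B=[\mu^\kappa\ \ 0\ \cdots\ 0]$ and $\|\ell\|\ge1$, we have $\|B-UB\|\le2\mu^\kappa$. By Step b, the event that $\hat K_N$ stabilizes $S$ has probability at least $1-\delta$ under $S$ and at most $\delta$ under $\tilde S$. Assumption 2, (11) and data processing now give

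$$2\mu^{2\kappa}N\sigma_u^2\ \ge\ D\ \ge\ (1-2\delta)\log\frac{1-2\delta}{\delta}\ =\ \log\frac1\delta-h\ \ge\ \log\frac1{3\delta},$$

where $h\le\log3$ is the entropy of the distribution $(\delta,\delta,1-2\delta)$. $\blacksquare$

## C Lower Bound for Regret

### C.1 Proof of Lemma 1

The function $r\mapsto r(r_0+q\theta^2-r)$ equals $r_0q\theta^2\ge(qM\theta)^2$ at $r_0$ and vanishes at $r_0+q\theta^2$. Choose $r$ between these points where it equals $(qM\theta)^2$. With $k=qM\theta/r$, this says

$$rk^2=r_0+q\theta^2-r. \tag{13}$$

Set

$$q_1=r-1-q\theta^2,\qquad P=\operatorname{diag}(q_1,\dots,q_\kappa,1,\dots,1).$$

Since $q_1\ge1+q(M^2-\theta^2)\ge1$, the matrix $P$ is positive definite.

Write $u=(v,a_{\kappa+1},\dots,a_n)'$ and $y=Ax+\theta ve_2$. Then $y_2=Mx_1+\theta v$ and $y_{j+1}=Mx_j$ for $2\le j\le\kappa$. All other coordinates of $y$ vanish. Using $a^2+(a+y)^2=y^2/2+2(a+y/2)^2$ in the coordinates $j>\kappa$, we obtain

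$$
\begin{aligned}
&\|x\|^2+\|u\|^2+(Ax+B_\theta u)'P(Ax+B_\theta u)-x'Px\\
&\quad=\sum_{j=1}^{\kappa}(1-q_j)x_j^2+(1+q_1)v^2+\sum_{j=1}^{\kappa}q_{j+1}y_{j+1}^2+2\sum_{j>\kappa}(a_j+y_j/2)^2\\
&\quad=(1-q_1)x_1^2+(1+q_1)v^2+q(Mx_1+\theta v)^2+2\sum_{j>\kappa}(a_j+y_j/2)^2\\
&\quad=r(v+kx_1)^2+2\sum_{j>\kappa}(a_j+y_j/2)^2.
\end{aligned}\tag{14}
$$

The second equality uses (9). For the third, the coefficients of $v^2$, $vx_1$ and $x_1^2$ outside the last sum are $r$, $2qM\theta=2rk$ and, by (13), $rk^2$.

We can make all the squares in the last line vanish by choosing first $v$ and then the $a_j$. Hence $P$ solves the Riccati equation (4).

The lemma is trivial for a policy with infinite expected cost. For any other policy, the states and inputs have finite second moments, and

$$\mathbb E_\theta\,x_{t+1}'Px_{t+1}=\mathbb E_\theta(Ax_t+B_\theta u_t)'P(Ax_t+B_\theta u_t)+\operatorname{tr}P.$$

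Sum (14) along the trajectory and use $x_0=0$. The expected total cost, including the terminal penalty, equals $T\operatorname{tr}P$ plus the expected sum of the last line of (14). The feedback that cancels the squares is therefore optimal, and $J^*(S_\theta)=\operatorname{tr}P$. Dropping the squares that involve the $a_j$ proves the lemma. $\blacksquare$

### C.2 Proof of Lemma 2

We may assume $L_0\le\theta^{-2}$. Fix $1\le t\le T-1$. Let $f_0,f_\theta$ be the densities of $z_t$ under the two systems, and put $m=\min(f_0,f_\theta)$. By (11), the divergence of $f_0$ from $f_\theta$ is at most $\theta^2L_0/2\le1/2$. Pinsker's inequality gives $\int m\ge1/2$.

The two systems share the equation $x_{t,1}=v_{t-1}+w_{t-1,1}$. By (10), each density is $\varphi_1(x_{t,1}-v_{t-1})$ times a function that does not depend on $x_{t,1}$. The same is then true of $m$. Integrating first over $x_{t,1}$ gives

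$$\int x_{t,1}^2\,m=\int(1+v_{t-1}^2)\,m\ge\frac12.$$

The input $v_t$ is the same function of $z_t$ under both systems. Since $v^2+(v+c)^2\ge c^2/2$ for all real $v,c$,

$$\mathbb E_0v_t^2+\mathbb E_\theta(v_t+kx_{t,1})^2\ \ge\ \int\big[v_t^2+(v_t+kx_{t,1})^2\big]\,m\ \ge\ \frac{k^2}{2}\int x_{t,1}^2\,m\ \ge\ \frac{k^2}{4}.$$

Summing over $t$ yields $L_0+L_\theta\ge k^2(T-1)/4$. $\blacksquare$

### C.3 Proof of Theorem 2

Put $\eta=\sqrt{8/T}\le1/5$ and choose $\theta>0$ by

$$\theta^2=\frac{r_0\,\eta}{qM}.$$

Since $q\ge1/2$ and $M\ge1$, we have $r_0/(qM)=2/(qM)+M\le5M$. Thus $\theta^2\le5M\eta$, which gives $\theta\le M$ and $\theta\le\epsilon_T$. In particular, $S_0$ and $S_\theta$ both lie in $\mathscr C^\mu_{n,\kappa}(\epsilon_T)$.

Let $r,k$ be given by Lemma 1 for this $\theta$, so that $r_0\le r\le(1+\eta)r_0$. Applying Lemma 1 to both systems, and then Lemma 2, we find

$$
\begin{aligned}
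\max\big\{\mathbb E_0R_T(S_0),\ \mathbb E_\theta R_T(S_\theta)\big\}
&\ge r_0\min\Big\{\frac1{\theta^2},\ \frac{k^2(T-1)}8\Big\}\\
&=\frac{qM}{\eta}\min\Big\{1,\ \frac{r_0^2}{r^2}\Big(1-\frac1T\Big)\Big\}\\
&\ge\frac{qM}{\eta}\Big(1-2\eta-\frac1T\Big).
\end{aligned}
$$

Finally, $2\eta+1/T\le6/\sqrt T$, and $q\ge M^{2\kappa-2}/2$ gives $qM/\eta\ge M^{2\kappa-1}\sqrt T/(4\sqrt2)$. $\blacksquare$
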